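\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\cS{\mathcal{S}}
\def\cZ{\mathcal{Z}}
\def\cG{\mathcal{G}}
\def\cN{\mathcal{N}}

\title[Chattering in HIV/AIDS prevention through PrEP]{Chattering in the
long-horizon optimal control of HIV/AIDS prevention through PrEP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Pre-exposure prophylaxis (PrEP) prevents HIV infection, at a cost that grows
with the number of people who receive it. Silva and Torres studied optimal PrEP
strategies for a quadratic cost and a mixed state control constraint, and
proposed the study of an $L^1$ cost. We consider their control system, with
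constant total population, and a cost linear in the numbers of pre-AIDS
infected individuals, of enrollments and of PrEP users. We assume explicit
inequalities on the treatment parameters, that PrEP is able to stop the
epidemic, and that its price is below the break-even value. For every initial
state with infected and susceptible individuals, we prove that optimal controls
are singular during a fraction of the horizon that tends to one as the horizon
grows. Our main result is that, for almost every initial state and all
sufficiently long horizons, every globally optimal control switches infinitely
many times between no enrollment and maximal enrollment. No strategy of bounded
variation is then optimal. The assumptions hold for the rates and the
enrollment limit used by Silva and Torres.
\end{abstract}

\maketitle

\section{Introduction}

Infection by the human immunodeficiency virus (HIV) is lifelong, and the
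infectiousness of an individual changes during its course. It falls under
antiretroviral treatment (ART) and rises with the onset of AIDS. Uninfected
individuals can be protected by pre-exposure prophylaxis (PrEP). Since PrEP is
expensive and programs have limited capacity, one has to decide how many people
to enroll, and when.

In \cite{ST}, Silva and Torres introduce the SICAE model for this purpose. They
minimize the number of pre-AIDS infected individuals plus a quadratic cost of
the enrollment rate $u$, subject to a bound on the number $Su$ of enrollments
per unit of time. The control that they compute is continuous and has three
phases. They compare the costs of different strategies through the total
enrollment $\int Su\,dt$, and they propose an $L^1$ cost functional as future
work. A stochastic version of their problem is studied in \cite{DD} and a
model-free controller in \cite{MST}. In \cite{Gromov}, a different HIV model
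with enrollment costs is optimized numerically.

Linear costs usually lead to simple strategies in epidemiology. Optimal
vaccination in SIR models is bang-bang with at most one switch
\cite{Behncke,MW}; see \cite{PJK} for a recent single-switch criterion in a
minimum time problem. Singular vaccination arcs are analyzed in \cite{LS2011},
and solutions with a few arcs are computed in \cite{MdP} for an SEIR model with
a mixed constraint. For a within-host HIV model, the authors of \cite{RST}
prefer the $L^1$ cost because its bang-bang extremal is easier to implement.

Here we show that the simple structure found in \cite{ST} does not extend to
the cost $\int Su\,dt$. Our assumptions are the inequalities (H1)--(H3) below.
The first restricts the treatment and infectiousness parameters, the second
ensures that PrEP can stop the epidemic, and the third says that doing so is
cheaper than bearing the endemic burden. Under these assumptions, for almost
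every initial state and all sufficiently long horizons, every optimal control
switches infinitely often between its two bounds (Theorem~\ref{thm:main}).

This behavior is called chattering and was discovered by Fuller \cite{Fuller}.
It is classical that a singular arc of order two cannot be joined to a bang arc
by a single jump of the control \cite{KKM,MP}, and chattering extremals are
constructed in \cite{Kupka,ZB}. They also appear in models of cancer therapy,
where a first order lag raises the order of a singular arc \cite{LS2009}, and
of microbial growth \cite{Caillau}. In our problem, the class of PrEP users
provides the lag.

These local results leave two questions open for the SICAE model. First, a
global minimizer from a given initial state might never reach a singular arc.
We prove that it does, by combining a dissipation inequality, as in turnpike
theory \cite{FKJB}, with a homogeneous Lyapunov function, as in finite-time
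stability theory \cite{BB}. Second, a singular arc can be left without
chattering at an instant when the singular control reaches a bound. We prove,
by a symplectic argument, that extremals which avoid chattering in this way
start from a null set of initial states. We know of no earlier proof that
globally optimal controls of an epidemic model chatter for almost all initial
states.

The paper has the following structure. Section~\ref{sec:model} recalls the
model and gives the dissipation inequality. In Section~\ref{sec:ocp}, we
formulate the control problem and compute its singular extremals.
Section~\ref{sec:singular} shows that optimal solutions contain singular arcs.
In Section~\ref{sec:chatter}, we prove the main theorem and check its
assumptions for the Cape Verde parameters. Section~\ref{sec:conclusion}
contains conclusions and open questions.


\section{The SICAE model with constant population}
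\label{sec:model}

The population is divided into susceptible individuals ($S$), infected
individuals without AIDS symptoms ($I$), individuals under ART ($C$),
individuals with AIDS symptoms ($A$) and PrEP users ($E$). As in the control
problem of \cite{ST}, there are no AIDS-induced deaths and the total population
is constant. We normalize it to one. The rates
$\beta,\mu,\phi,\rho,\alpha,\omega$ are positive, the PrEP default rate is
$\theta\ge0$, and $0<\eta_C\le1\le\eta_A$. Put
\[
\xi_1=\alpha+\mu,\qquad \xi_2=\omega+\mu,\qquad \xi_3=\rho+\phi+\mu,\qquad
m=\mu+\theta .
\]
With $x=(I,C,A)^T$, $\eta=(1,\eta_C,\eta_A)^T$, $\one=(1,1,1)^T$ and
$e_1=(1,0,0)^T$, let
\[
Y=\one\cdot x,\qquad W=\eta\cdot x,\qquad \lambda=\beta W,\qquad S=1-Y-E .
\]
In terms of the enrollment flow $v=Su$, the model is
\begin{equation}
\label{eq:model}
\begin{cases}
\dot x=Mx+S\lambda e_1,\\
\dot E=v-mE,
\end{cases}
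\qquad
M=\begin{pmatrix}-\xi_3&\omega&\alpha\\ \phi&-\xi_2&0\\ \rho&0&-\xi_1\end{pmatrix}.
\end{equation}
The constraints $0\le u\le1$ and $Su\le\vartheta$, where $\vartheta>0$, become
\begin{equation}
\label{eq:constraint}
0\le v\le v_{\max}:=\min\{\vartheta,S\}.
\end{equation}
From \eqref{eq:model} we get
\begin{equation}
\label{eq:SY}
\dot S=m(1-S)-\theta Y-\lambda S-v,\qquad -\mu Y\le\dot Y\le\beta\eta_AY .
\end{equation}
We work in the positively invariant region
\[
\Omega=\{(x,E)\in[0,\infty)^4:\ Y>0,\ S>0\}.
\]
The basic reproduction number in the absence of PrEP is
\[
R_0=\frac{\beta}{\mu\Gamma}
\Big(1+\frac{\eta_C\phi}{\xi_2}+\frac{\eta_A\rho}{\xi_1}\Big),
\qquad \Gamma=1+\frac{\phi}{\xi_2}+\frac{\rho}{\xi_1}.
\]
Let $\bar S=1/R_0$ and $\bar v=m(1-\bar S)$. When $R_0>1$, the flow $\bar v$
holds an uninfected population at the epidemic threshold $S=\bar S$. The matrix
$\bar M=M+\beta\bar Se_1\eta^T$ annihilates $(1,\phi/\xi_2,\rho/\xi_1)^T$. We
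denote by $\bar x$ the multiple of this vector with $\eta\cdot\bar x=1$.

We use two assumptions on the model:
\begin{gather}
\alpha>\omega\quad\text{and}\quad
\phi(1-\eta_C)>(\eta_A-1)\Big(\rho+\frac{\alpha}{\eta_A}\Big),\tag{H1}\\
R_0>1\quad\text{and}\quad \min\{\vartheta,\bar S\}>\frac{m}{1+m}.\tag{H2}
\end{gather}
The second inequality of (H1) requires the fall in infectiousness due to ART to
outweigh the rise due to AIDS. In (H2), $m/(1+m)$ is the susceptible fraction
at the disease-free equilibrium with $u\equiv1$. Assumption (H2) implies
\begin{equation}
\label{eq:interior}
0<\bar v<\frac m{1+m}<\min\{\vartheta,\bar S\},
\end{equation}
and, by \eqref{eq:SY},
\begin{equation}
\label{eq:cross}
\dot S<0\quad\text{whenever $S$ and $v$ are close enough to $\vartheta$.}
\end{equation}

\subsection{A change of variables}

Let $g=\mu+\phi(1-\eta_C)-\rho(\eta_A-1)$. A direct computation gives
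\begin{equation}
\label{eq:K}
\eta\cdot Mx=-gW+K,\qquad K=k_C\eta_CC+k_A\eta_AA,
\end{equation}
where $k_C=g-\mu+\omega(1/\eta_C-1)$ and $k_A=g-\mu-\alpha(1-1/\eta_A)$.
Under (H1) we have $k_C\ge k_A>0$.

\begin{lemma}
\label{lem:modes}
Assume {\rm(H1)}. There exist constants $\gamma_1,\gamma_2>\mu$ and
$a_1,a_2>0$, and independent linear forms $z_1,z_2$ in $(C,A)$, such that every
solution of \eqref{eq:model} satisfies
\begin{equation}
\label{eq:modes}
\dot W=\beta(S-\bar S)W+\sum_{j=1}^2a_j(z_j-W),\qquad
\dot z_j=\gamma_j(W-z_j).
\end{equation}
\end{lemma}

\begin{proof}
Since $\xi_2<\xi_1$, the equation
\[
\frac{\eta_C\phi}{\gamma-\xi_2}+\frac{\eta_A\rho}{\gamma-\xi_1}=1
\]
has roots $\gamma_1\in(\xi_2,\xi_1)$ and $\gamma_2>\xi_1$. The forms
\[
z_j=\gamma_j\Big(\frac{\eta_CC}{\gamma_j-\xi_2}
+\frac{\eta_AA}{\gamma_j-\xi_1}\Big)
\]
then satisfy $\dot z_j=\gamma_j(W-z_j)$. Each of $z_1$, $K$ and $z_2$ has a
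positive coefficient of $\eta_CC$. The ratio of the coefficient of $\eta_AA$ to
that of $\eta_CC$ is negative for $z_1$, lies in $(0,1]$ for $K$, and exceeds
one for $z_2$. Hence $z_1,z_2$ are independent and $K=a_1z_1+a_2z_2$ with
$a_1,a_2>0$.

By \eqref{eq:K}, $\dot W=(\beta S-g)W+K$. For $x=\bar x$ and $S=\bar S$ we have
$\dot x=0$, so that $z_1=z_2=W=1$ and $g=\beta\bar S+a_1+a_2$. This gives
\eqref{eq:modes}.
\end{proof}

\subsection{A dissipation inequality}

When $z_1,z_2>0$, define
\[
D=\sum_{j=1}^2a_j\Big(\frac{z_j}{W}+\frac{W}{z_j}-2\Big)\ge0 .
\]
The next proof uses a logarithmic function related to the Lyapunov functions
of \cite{GL,ST}. Throughout the paper, $L$ and $\kappa$ denote positive
constants that may change from line to line and do not depend on the control
or on the horizon.

\begin{lemma}
\label{lem:dissipation}
Assume {\rm(H1)}. There exists $t_*>0$ such that every solution in $\Omega$
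satisfies $\kappa\le z_j/W\le L$ for $t\ge t_*$. Moreover, for each
$\varepsilon>0$ there is a constant $L_\varepsilon$ such that, if
$Y(0)\ge\varepsilon$ and $t_f\ge t_*$, then
\begin{equation}
\label{eq:dissipation}
\int_{t_*}^{t_f}\big[\beta(S-\bar S)+D\big]\,dt\le L_\varepsilon .
\end{equation}
\end{lemma}

\begin{proof}
We have $\eta_CY\le W\le\eta_AY$, $|z_j|\le LY$ and
\[
z_j(t)=z_j(0)e^{-\gamma_jt}+\gamma_j\int_0^te^{-\gamma_j(t-\tau)}W(\tau)\,d\tau .
\]
By \eqref{eq:SY}, the last term is at least $\kappa Y(t)$ for $t\ge1$, while
the first has modulus at most $LY(t)e^{-(\gamma_j-\mu)t}$. This proves the
first claim. For $t\ge t_*$, consider
\[
V=\ln W+\sum_{j=1}^2\frac{a_j}{\gamma_j}\ln z_j .
\]
By \eqref{eq:modes}, $\dot V=\beta(S-\bar S)+D$. The function $V$ is bounded
above because $Y\le1$, and $V(t_*)$ is bounded below because
$Y(t_*)\ge\varepsilon e^{-\mu t_*}$.
\end{proof}


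\section{Optimal control problem with a linear cost and a mixed constraint}
\label{sec:ocp}

Given $t_f>0$ and an initial state in $\Omega$, we minimize
\begin{equation}
\label{eq:cost}
J(u)=\int_0^{t_f}\big[I(t)+w_2S(t)u(t)+w_3E(t)\big]\,dt
\end{equation}
over measurable controls, subject to \eqref{eq:model}--\eqref{eq:constraint}
and with free final state. The weight of $I$ is normalized to one, $w_2>0$ is
the cost of an enrollment, and $w_3\ge0$ is the yearly cost of a PrEP user. The
dynamics and the integrand are affine in $v$, and the interval
\eqref{eq:constraint} depends continuously on the state. Hence an optimal
control exists by Filippov's theorem \cite{Cesari}.

Keeping one individual protected costs $c=mw_2+w_3$ per unit of time. Our last
assumption is
\begin{equation}
c\,\Gamma<1.\tag{H3}
\end{equation}
It says that the cost $c(1-\bar S)$ of holding the epidemic threshold is less
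than $(1-\bar S)/\Gamma$, the value of $I$ at the endemic equilibrium without
PrEP.

We say that a control \emph{chatters} if, for every $n$, there are $n$ disjoint
open intervals, ordered from left to right, on which it alternately takes the
values $u=0$ and $u=\min\{1,\vartheta/S\}$ almost everywhere.

\subsection{Necessary optimality conditions}

The only constraint on $v$ that involves the state is $v-S\le0$. It is regular,
since its derivative in $v$ is one and $v>0$ whenever it is active. We may
therefore apply the maximum principle for mixed constraints \cite{CdP}. Denote
by $Q$ the adjoint vector of $x$ and by $\sigma-w_2$ the adjoint variable of
$E$, and put $\pi=\lambda Q_1$. The Hamiltonian is $H_0+\sigma v$, where
\[
H_0=I+w_3E+Q\cdot Mx+S\pi-m(\sigma-w_2)E .
\]
For every optimal solution there exist Lipschitz functions $Q,\sigma$ and a
measurable function $\chi$ with values in $[0,1]$ such that, almost everywhere,
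\begin{equation}
\label{eq:adjoint}
\begin{cases}
\dot Q=-e_1-(M+\beta Se_1\eta^T)^TQ+(\pi+\chi\sigma)\one, & Q(t_f)=0,\\
\dot\sigma=m\sigma-c+\pi+\chi\sigma, & \sigma(t_f)=w_2,
\end{cases}
\end{equation}
and
\begin{equation}
\label{eq:minimum}
v=0\ \text{ if }\sigma>0,\qquad v=v_{\max}\ \text{ if }\sigma<0 .
\end{equation}
Here $-\chi\sigma$ is the multiplier of the constraint $v\le S$. We have
$\chi=1$ if $\sigma<0$ and $S<\vartheta$, and $\chi=0$ if $\sigma\ge0$ or
$S>\vartheta$. The abnormal case does not occur, because the adjoint system
would then be linear and homogeneous with zero final value.

We call $P=(x,E,Q,\sigma)$ an \emph{extremal} if it satisfies these conditions
together with \eqref{eq:model}--\eqref{eq:constraint}. A \emph{singular arc} is
a maximal interval of positive length on which $\sigma=0$.

\subsection{Singular extremals}

Let $X_0$ be the polynomial vector field on $\R^8$ given by \eqref{eq:model}
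and \eqref{eq:adjoint} with $v=\chi=0$. Every extremal satisfies
\begin{equation}
\label{eq:P}
\dot P=X_0+v\,\partial_E+\chi\sigma Z,\qquad
Z=\partial_\sigma+\partial_{Q_1}+\partial_{Q_2}+\partial_{Q_3}.
\end{equation}
Define $s_0=\sigma$, $s_{i+1}=X_0s_i$ and $b=\partial_Es_3$, and let
\[
\cS=\{P\in\R^8:\ I,C,A>0,\ s_0=s_1=s_2=s_3=0\}.
\]
We write $\varpi$ for the canonical symplectic form on $\R^8$. The fields $X_0$
and $\partial_E$ are the Hamiltonian fields of $H_0$ and $\sigma$,
respectively.

\begin{lemma}
\label{lem:order}
Assume {\rm(H1)}. Along every extremal,
\begin{equation}
\label{eq:chain}
\dot s_i=s_{i+1}+\chi\sigma Zs_i\quad(i=0,1,2),\qquad
\dot s_3=s_4+bv+\chi\sigma Zs_3 .
\end{equation}
The set $\cS$ is a four-dimensional analytic manifold, the restriction of
$\varpi$ to $\cS$ is nondegenerate, and $b=2\beta cK/W>0$ on $\cS$.
\end{lemma}

\begin{proof}
By \eqref{eq:K} and \eqref{eq:adjoint},
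\[
X_0\lambda=\beta K+(\beta S-g)\lambda,\qquad
X_0Q_1=-1-Q\cdot Me_1-\beta SQ_1+\pi .
\]
Therefore
\[
\pi_1:=X_0\pi=\beta KQ_1+(\lambda-g)\pi-\lambda(1+Q\cdot Me_1).
\]
We have $s_1=m\sigma-c+\pi$, $s_2=ms_1+\pi_1$ and $s_3=ms_2+X_0\pi_1$. The
functions $s_0,s_1,s_2$ do not depend on $E$, which gives \eqref{eq:chain}.

The part of $X_0$ that acts on $(x,Q)$ and contains $E$ is $-EB$, where $B$ is
the field $\dot x=\lambda e_1$, $\dot Q=-\beta Q_1\eta$. It satisfies
\[
B\lambda=\beta\lambda,\qquad BQ_1=-\beta Q_1,\qquad B\pi=BK=0,\qquad
B(Q\cdot Me_1)=\beta gQ_1 .
\]
Consequently,
\begin{equation}
\label{eq:b}
b=-B\pi_1=2\beta^2KQ_1-\beta\pi_1 .
\end{equation}
The equations $s_0=s_1=s_2=0$ read $\sigma=0$, $\pi=c$ and $\pi_1=0$. They
determine $\sigma$, $Q_1$ and $Q_2$ as analytic functions of $(x,Q_3)$, and
they give $b=2\beta cK/W>0$. The equation $s_3=0$ is affine in $E$ with
coefficient $b$, so it determines $E$. Thus $\cS$ is an analytic graph over
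$(x,Q_3)$.

The restriction of $\varpi$ to $\cS$ is nondegenerate if the matrix of Poisson
brackets $\{s_i,s_j\}$, $0\le i,j\le3$, is invertible. We have
$\{s_0,s_1\}\equiv\{s_0,s_2\}\equiv0$ and $\{s_0,s_3\}=\pm b$. Applying $X_0$
to $\{s_0,s_2\}\equiv0$ gives $\{s_1,s_2\}=-\{s_0,s_3\}$. The determinant is
therefore $b^4\ne0$.
\end{proof}

Lemma~\ref{lem:order} says that singular arcs have order two. On the open set
$\{b\ne0\}$, put
\[
v_s=-s_4/b,\qquad X_s=X_0+v_s\,\partial_E .
\]
The field $X_s$ is tangent to $\cS$. The derivative of a Lipschitz function
vanishes almost everywhere on its zero set. Applying this four times in
\eqref{eq:chain}, we obtain, for an extremal with $I,C,A>0$,
\begin{equation}
\label{eq:ae}
P\in\cS\ \text{ and }\ v=v_s\qquad\text{almost everywhere on }\{\sigma=0\}.
\end{equation}


\section{Existence of optimal singular arcs}
\label{sec:singular}

In this section, we first show that optimal solutions stay near the epidemic
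threshold during most of a long horizon. We then show that an extremal near the
threshold is exactly singular.

\subsection{Approach to the epidemic threshold}

\begin{lemma}
\label{lem:turnpike}
Assume {\rm(H1)--(H3)} and let $\varepsilon>0$. Uniformly over optimal
solutions with $Y(0)\ge\varepsilon$,
\[
\frac1{t_f}\int_{t_*}^{t_f}(Y+D)\,dt\to0\qquad\text{as }t_f\to\infty .
\]
\end{lemma}

\begin{proof}
Integrating the equations for $C$, $A$ and $E$ over $[t_*,t_f]$ gives
\[
\int Y\,dt\le\Gamma\int I\,dt+L,\qquad
\int(w_2v+w_3E)\,dt\ge c\int E\,dt-w_2 .
\]
Using $E=1-Y-S$ and \eqref{eq:dissipation}, we find that every admissible
control satisfies
\begin{equation}
\label{eq:lower}
J\ge c(1-\bar S)t_f+\int_{t_*}^{t_f}
\Big[\Big(\frac1\Gamma-c\Big)Y+\frac c\beta D\Big]dt-L'_\varepsilon ,
\end{equation}
with $L'_\varepsilon$ independent of $t_f$.

For an upper bound, take $\delta>0$ with $\bar S-\delta>m/(1+m)$. Then
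$\bar v+m\delta<m/(1+m)<\vartheta$, so the feedback
$v=\min\{\bar v+m\delta,S\}$ is admissible. Whenever $S\ge\bar S-\delta$, it
gives $\dot S\le-m(S-\bar S+\delta)$ by \eqref{eq:SY}. Hence
$S\le\bar S-\delta/2$ after a time that depends only on $\delta$.

The matrix $\bar M$ is irreducible, has nonnegative off-diagonal entries and
annihilates a positive vector. By the Perron--Frobenius theorem,
$M+\beta(\bar S-\delta/2)e_1\eta^T$ is stable. By comparison, $x$ decays
exponentially under the above feedback. Since $m\int E\,dt\le1+\int v\,dt$, we
get
\[
\min J\le c(1-\bar S+\delta)t_f+L_\delta .
\]
Combine this with \eqref{eq:lower} and (H3), divide by $t_f$, and let first
$t_f\to\infty$ and then $\delta\to0$.
\end{proof}

\subsection{Exact vanishing of the switching function}

The following lemma concerns arbitrary functions $s_0,\dots,s_3$.

\begin{lemma}
\label{lem:core}
Given $b_0,b_1>0$, there exists $\delta_0>0$ with the following property. Let
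$s=(s_0,\dots,s_3)$ be Lipschitz on $[0,1]$, with $|s|\le\delta_0$ and, almost
everywhere,
\[
|\dot s_i-s_{i+1}|\le b_1|s_0|\quad(i=0,1,2),\qquad |\dot s_3|\le b_1,\qquad
s_0\dot s_3\le-b_0|s_0| .
\]
Then $s=0$ on $[1/4,3/4]$.
\end{lemma}

\begin{proof}
All constants depend only on $b_0$ and $b_1$. Let
\[
r=\big(s_0^6+s_1^8+s_2^{12}+s_3^{24}\big)^{1/24},
\]
and take $\delta_0$ so small that $r\le1$. Then $|s_i|\le r^{4-i}$ and
$|\dot s_i|\le Lr^{3-i}$, so $|\dot r|\le L$ where $r>0$. For $0<k\le1$,
consider
\[
U=s_1s_2-s_0s_3+k\Big(s_2s_3^3+\frac{s_0s_1}{r^2}\Big),
\]
with $U=0$ at $s=0$. If $s_i$ is given the weight $4-i$, then $U$ is
homogeneous of degree five. It is thus a $C^1$ function of $s$, and
$|U|\le4r^5$. Where $r>0$, we have
\begin{align*}
\frac d{dt}(s_1s_2-s_0s_3)&\ge s_2^2+b_0|s_0|-Lr|s_0|,\\
\frac d{dt}(s_2s_3^3)&\ge s_3^4-3b_1|s_2|s_3^2-L|s_0|
\ge\tfrac12s_3^4-Ls_2^2-L|s_0|,\\
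\frac d{dt}\frac{s_0s_1}{r^2}&\ge\frac{s_1^2}{r^2}-L|s_0| .
\end{align*}
For $k$ and $\delta_0$ small, it follows that
\[
\dot U\ge\kappa\Big(|s_0|+\frac{s_1^2}{r^2}+s_2^2+s_3^4\Big).
\]
One of the four terms that make up $r^{24}$ is at least $r^{24}/4$, so the
bracket is at least a constant multiple of $r^4$. Hence, almost everywhere on
$[0,1]$,
\[
\dot U\ge\kappa_1r^4\ge\kappa_2|U|^{4/5},
\]
where $\kappa_1,\kappa_2>0$ do not depend on $\delta_0$. If $U(t)>0$ for some
$t\le3/4$, then $U(1)\ge(\kappa_2/20)^5$. If $U(t)<0$ for some $t\ge1/4$, then
$U(0)\le-(\kappa_2/20)^5$. Both are impossible for small $\delta_0$. Thus $U=0$
on $[1/4,3/4]$, and $r=0$ there.
\end{proof}

\begin{lemma}
\label{lem:window}
Assume {\rm(H1)} and {\rm(H2)}. For each $\delta>0$ there exists $\delta_1>0$
with the following property. If an extremal satisfies
$\int_t^{t+1}(Y+D)\,d\tau<\delta_1$ for some $t\in[t_*,t_f-1]$, then
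\begin{equation}
\label{eq:near}
\sigma=0\quad\text{and}\quad Y+|S-\bar S|+|v-\bar v|<\delta
\end{equation}
almost everywhere on $[t+1/4,t+3/4]$.
\end{lemma}

\begin{proof}
Take a sequence of extremals and of unit intervals on which the integral tends
to zero, and translate the intervals to $[0,1]$. It suffices to prove
\eqref{eq:near} along a subsequence. We pass to subsequences freely and omit
the index.

\emph{Convergence of the states.} By \eqref{eq:SY}, the numbers $\zeta=W(0)$
tend to zero. Put $\hat x=x/\zeta$, $\hat W=W/\zeta$ and $\hat Q=\zeta Q$. Then
$S=1-\zeta\,\one\cdot\hat x-E$, $\pi=\beta\hat W\hat Q_1$, and
\begin{equation}
\label{eq:scaled}
\begin{split}
\dot{\hat x}&=(M+\beta Se_1\eta^T)\hat x,\\
\dot{\hat Q}&=-(M+\beta Se_1\eta^T)^T\hat Q
+\zeta\big[(\pi+\chi\sigma)\one-e_1\big].
\end{split}
\end{equation}
The functions $\hat x$ and $S$ are uniformly bounded and uniformly Lipschitz,
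and $\hat W\ge e^{-\mu}$. We may assume that they converge uniformly. The limit
satisfies \eqref{eq:modes} and has $D=0$. Its coordinates $z_1$, $z_2$ and $W$
therefore coincide, and \eqref{eq:modes} shows that they are constant and that
$S=\bar S$. Thus
\[
\hat x\to\bar x,\qquad S\to\bar S,\qquad E\to1-\bar S
\]
uniformly. By the equation for $E$, the mean of $v$ over any fixed subinterval
tends to $\bar v$.

\emph{Convergence of the adjoint variables.} Let
$R=1+\max_{[0,1]}|(\hat Q,\sigma)|$. We may assume that $1/R\to\ell\in[0,1]$
and that $(\hat Q,\sigma)/R$ converges uniformly to a pair $(q,\varsigma)$,
whose maximum norm is $1-\ell$. If $\varsigma$ were nonzero on a closed
subinterval, then \eqref{eq:minimum} would force the mean of $v$ there to tend
to $0$ or to $\min\{\vartheta,\bar S\}$. This contradicts \eqref{eq:interior}.
So $\varsigma=0$, and the adjoint equations give in the limit
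\begin{equation}
\label{eq:q}
\dot q=-\bar M^Tq,\qquad \beta q_1=\ell c .
\end{equation}
A solution of $\dot y=-\bar M^Ty$ with $y_1\equiv0$ satisfies
$\dot y_2=\xi_2y_2$, $\dot y_3=\xi_1y_3$ and $\phi y_2+\rho y_3=0$. It vanishes
because $\xi_1\ne\xi_2$. If $\ell=0$, this applies to $y=q$ and contradicts the
value of the norm. Hence $\ell>0$. Taking $y=\dot q$, we see that $q$ is
constant. Therefore $(\hat Q,\sigma)\to(\bar Q,0)$ uniformly, where
$\bar M^T\bar Q=0$ and $\beta\bar Q_1=c$.

\emph{Vanishing of $\sigma$.} By \eqref{eq:scaled}, the fields $X_0$ and $Z$,
and hence the functions $s_i$, $Zs_i$ and $b$, are polynomial in
$(\hat x,E,\hat Q,\sigma,\zeta)$. For $\zeta=0$, the point
$(\bar x,1-\bar S,\bar Q,0)$ is an equilibrium of $X_0+\bar v\,\partial_E$. At
this point we thus have $s_0=\dots=s_3=0$ and $s_4+b\bar v=0$. By \eqref{eq:b},
$b$ takes there the value $\bar b=2\beta cK(\bar x)>0$.

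Along the sequence, it follows that $(s_0,\dots,s_3)\to0$ uniformly, that the
functions $Zs_i$ are uniformly bounded, and that
\begin{equation}
\label{eq:s3}
\dot s_3=\bar b\,(v-\bar v)+o(1)
\end{equation}
uniformly. By \eqref{eq:interior} and \eqref{eq:minimum}, we eventually have
$s_0\dot s_3\le-b_0|s_0|$ with a fixed $b_0>0$. Lemma~\ref{lem:core} gives
$s_0=\dots=s_3=0$ on $[1/4,3/4]$, and then \eqref{eq:s3} gives $v=\bar v+o(1)$
on that interval.
\end{proof}

\begin{theorem}
\label{thm:singular}
Assume {\rm(H1)--(H3)}, and let $\varepsilon,\delta\in(0,1)$. There exists
$T_0$ such that, for every $t_f\ge T_0$ and every initial state in $\Omega$
with $Y(0)\ge\varepsilon$, every optimal extremal has a singular arc. Moreover,
its singular arcs contain a set of measure at least $(1-\delta)t_f$ on which
\[
Y+|S-\bar S|+|Su-\bar v|<\delta .
\]
\end{theorem}

\begin{proof}
Take $\delta_1$ from Lemma~\ref{lem:window}. By Fubini's theorem, the set of
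$t\in[t_*,t_f-1]$ for which the hypothesis of that lemma fails has measure at
most $\delta_1^{-1}\int_{t_*}^{t_f}(Y+D)\,dt$. This is $o(t_f)$ by
Lemma~\ref{lem:turnpike}. For every other $t$, \eqref{eq:near} holds on a
neighborhood of $t+1/2$.
\end{proof}

\begin{remark}
The constant in (H3) cannot be improved in Theorem~\ref{thm:singular}. Suppose
that $c\Gamma>1$ and $E(0)=0$. With $u\equiv0$, the solution converges to the
endemic equilibrium \cite{GL,ST}, so $J(0)=(1-\bar S)t_f/\Gamma+o(t_f)$. A
control satisfying the conclusion of the theorem costs at least
$c(1-\bar S-\delta)(1-\delta)t_f$, which is larger when $\delta$ is small and
$t_f$ is large.
\end{remark}


\section{Chattering of the optimal controls}
\label{sec:chatter}

Since $\sigma(t_f)=w_2>0$, every singular arc ends before $t_f$. We now show
that, for almost all initial states, an extremal with a singular arc must
switch infinitely often.

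\subsection{Extremals with finitely many changes of sign}

Call an extremal \emph{tame} if $[0,t_f]$ can be divided into finitely many
intervals on each of which $\sigma\ge0$ or $\sigma\le0$. If an extremal is not
tame, then $\sigma$ has alternating strict signs along arbitrarily long
increasing sequences of times. Its control then chatters, by
\eqref{eq:minimum}.

The three \emph{bang fields} are
\[
X_0,\qquad X_\vartheta=X_0+\vartheta\,\partial_E,\qquad
X_1=X_0+S\,\partial_E+\sigma Z .
\]
They are the Hamiltonian fields of $H_0$, $H_0+\vartheta\sigma$ and
$H_0+S\sigma$. By a \emph{bang arc} we mean a component of $\{\sigma\ne0\}$,
cut in two at a time where $\sigma<0$ and $S=\vartheta$, if there is one. By
\eqref{eq:cross}, a component contains at most one such time. Each bang arc is
an orbit of a bang field.

We use the following elementary fact. Let $f_0,\dots,f_{k-1}$ be Lipschitz
functions vanishing at $t_0$, let $f_k$ be bounded and measurable, and suppose
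that $\dot f_j=f_{j+1}+O(|f_0|)$ for $j<k$. Then
\begin{equation}
\label{eq:volterra}
f_0(t)=\int_{t_0}^t\frac{(t-\tau)^{k-1}}{(k-1)!}
\big(1+O(|t-\tau|)\big)f_k(\tau)\,d\tau .
\end{equation}
To see this, write the error terms as bounded multiples of $f_0$ and use
variation of constants. The resulting kernel $G(t,\tau)$ differs from
$(t-\tau)^{k-1}/(k-1)!$ by at most $L\,|\int_\tau^t|G(t',\tau)|\,dt'|$, and
Gronwall's inequality gives \eqref{eq:volterra}.

\begin{lemma}
\label{lem:tame}
Assume {\rm(H1)} and {\rm(H2)}. A tame extremal with $I(0),C(0),A(0)>0$
consists of finitely many bang arcs and singular arcs, the latter being orbits
of $X_s$. Each end point of an arc, other than $t=0$, is an isolated zero,
along the orbit containing that arc, of one of the analytic functions
\begin{equation}
\label{eq:list}
\sigma,\qquad S-\vartheta,\qquad v_s,\qquad v_s-\vartheta,\qquad v_s-S,\qquad
Q_1 .
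\end{equation}
\end{lemma}

\begin{proof}
We claim that, on a small punctured one-sided neighborhood of any time $t_0$,
the function $\sigma$ either vanishes identically or has no zeros.

If $P(t_0)\notin\cS$, then either $\sigma(t_0)\ne0$, or the claim follows from
\eqref{eq:chain} and \eqref{eq:volterra}, with $k$ the first index such that
$s_k(t_0)\ne0$.

Let $P(t_0)\in\cS$, so that $b>0$ near $t_0$. On the chosen side, $\sigma\ge0$
or $\sigma\le0$. Put $v_b=0$ in the first case and $v_b=v_{\max}$ in the
second, and let $h=b(v_b-v_s)$. By \eqref{eq:minimum} and \eqref{eq:ae}, the
function $s_4+bv$ equals $h$ where $\sigma\ne0$, and zero almost everywhere
else. So \eqref{eq:volterra} gives
\begin{equation}
\label{eq:sigma}
\sigma(t)=\int_{t_0}^t\frac{(t-\tau)^3}{6}\big(1+O(|t-\tau|)\big)\,
h(\tau)\,1_{\{\sigma(\tau)\ne0\}}\,d\tau .
\end{equation}
This integral weights $h$ positively on both sides of $t_0$.

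Suppose first that $h$ has a strict sign on the punctured neighborhood. There
are two possibilities.
\begin{itemize}
\item[(a)] Either $h<0$ and $\sigma\ge0$, or $h>0$ and $\sigma\le0$. Then
\eqref{eq:sigma} forces $\sigma\equiv0$.
\item[(b)] Either $h>0$ and $\sigma\ge0$, or $h<0$ and $\sigma\le0$. Then
$v_s\notin[0,v_{\max}]$, so $\{\sigma=0\}$ is null there by \eqref{eq:ae}, and
\eqref{eq:sigma} shows that $\sigma$ has no zeros.
\end{itemize}

It remains to treat the case $h(t_0)=0$. Then $v$ is close to $v_b$ near $t_0$.
By \eqref{eq:cross}, on the chosen side $v_b$ coincides with just one of the
functions $0$, $\vartheta$ and $S$. Let $X$ be the corresponding bang field,
and regard $h$ as an analytic function of $P$. We have $\dot P=X$ where
$\sigma\ne0$, and $\dot P=X-(h/b)\partial_E$ almost everywhere else. Thus
\[
\dot P=X(P)+O(|h(P)|).
\]
If $X^kh(P(t_0))\ne0$ for some $k$, take the least such $k$ and apply
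\eqref{eq:volterra} to $f_j=X^jh$. Then $h$ has a strict sign on the punctured
neighborhood, and (a) or (b) applies. Otherwise $h$ vanishes along the
$X$-orbit $\tilde P$ through $P(t_0)$, by analyticity. Then
$|h(P)|\le L|P-\tilde P|$, and Gronwall's inequality gives $P=\tilde P$. So
$h\equiv0$, and $\sigma\equiv0$ by \eqref{eq:sigma}. This proves the claim.

By compactness, there are finitely many arcs. The singular ones are orbits of
$X_s$ by \eqref{eq:ae}. An end point of a bang arc in $(0,t_f)$ is a zero of
$\sigma$ or of $S-\vartheta$, and this function does not vanish identically on
the arc. At $t_f$ we have $Q_1=0$ and $\dot Q_1=-1$.

Finally, let $t_0\in(0,t_f)$ be an end point of a singular arc, and define
$v_b$ and $h$ on the side of the adjacent bang arc. By continuity,
$v_s(t_0)\in[0,v_{\max}]$. If $h(t_0)\ne0$, we would therefore be in case (a),
which is impossible on a bang arc. So $v_s=v_b$ at $t_0$. If
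$v_b=S=\vartheta$ at $t_0$, then $S-\vartheta$ has a simple zero by
\eqref{eq:cross}. Otherwise $v_s-v_b$ coincides near $t_0$ with a function in
\eqref{eq:list}. If it vanished identically on the singular arc, the two arcs
would lie on one orbit of a bang field. Analyticity would then give $\sigma=0$
on the bang arc, a contradiction.
\end{proof}

The equality $v_s=v_b$ in the last paragraph is the classical junction
condition of \cite{KKM,MP}. It does not exclude tame extremals with singular
arcs. The next lemma shows that they are exceptional.

\subsection{The exceptional initial states}

\begin{lemma}
\label{lem:null}
Assume {\rm(H1)} and {\rm(H2)}. There is a Lebesgue null set $\cN\subset\Omega$
which contains the initial state of every tame extremal with a singular arc,
whatever the horizon $t_f$.
\end{lemma}

\begin{proof}
We include in $\cN$ the states at which $I$, $C$ or $A$ vanishes. Consider any
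other tame extremal with a singular arc, and let $P_1$ be the right end point
of its last singular arc.

\emph{Reduction to countably many analytic families.} By
Lemma~\ref{lem:tame}, $P_1$ belongs to one of the countably many sets
\[
\{P\in\cS:\ X_s^kF=0,\ X_s^{k+1}F\ne0\},
\]
with $k\ge0$ and $F$ in \eqref{eq:list}. Each is a three-dimensional analytic
submanifold of $\cS$, transversal to $X_s$.

Let $X$ be a bang field or $X_s$, with flow $\Phi_\tau$. By the implicit
function theorem, the set of pairs $(P,\tau)$ such that
\[
X^kF(\Phi_\tau(P))=0,\qquad X^{k+1}F(\Phi_\tau(P))\ne0
\]
is covered by countably many graphs of analytic functions $\tau=\tau(P)$. We
apply this to successive arcs, forward and backward from $P_1$. By
Lemma~\ref{lem:tame}, all junction points and the final point are analytic
functions of $P_1$, taken from a countable family that does not depend on
$t_f$.

Fix one choice of the sequence of fields and of these functions. We may take
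their domain $\cZ$ to be a connected open subset of one of the above
submanifolds. The arcs after $P_1$ are bang arcs. Let $H^1,\dots,H^n$ be their
Hamiltonians, let $\Psi_j(P_1)$ be the right end point of the $j$th of them,
and let $\Psi_0$ be the identity. The Hamiltonians of two consecutive bang arcs
agree at their junction, because $\sigma=0$ or $S=\vartheta$ there. Hence $P_1$
lies in the set $\cG\subset\cZ$ defined by the analytic equations
\begin{equation}
\label{eq:G}
H^j\circ\Psi_j=H^{j+1}\circ\Psi_j\quad(1\le j<n),\qquad
Q\circ\Psi_n=0,\qquad \sigma\circ\Psi_n=w_2 .
\end{equation}

\emph{The set $\cG$ is null in $\cZ$.} Otherwise, by analyticity,
\eqref{eq:G} holds on all of $\cZ$. Since $\sigma=0$ on $\cZ$ and each
Hamiltonian is conserved along its own flow, we then have
\begin{equation}
\label{eq:energy}
H^j\circ\Psi_{j-1}=H^j\circ\Psi_j=H_0\quad\text{on }\cZ,\qquad j=1,\dots,n .
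\end{equation}
At a point of $\cZ$, choose independent tangent vectors $y_1,y_2$ to $\cZ$ with
$dH_0(y_i)=0$. The vector $d\Psi_j(y_i)$ is the image of $d\Psi_{j-1}(y_i)$
under the linearized flow of $H^j$, plus a multiple of the Hamiltonian field of
$H^j$. The linearized flow preserves $\varpi$ and $dH^j$. By
\eqref{eq:energy}, the two images are annihilated by $dH^j$, so they are
$\varpi$-orthogonal to that field. By induction,
\[
\varpi(y_1,y_2)=\varpi\big(d\Psi_n(y_1),d\Psi_n(y_2)\big).
\]
The right-hand side is zero, because the adjoint variables are constant on the
image of $\Psi_n$. We also have
\[
\varpi(X_s,y_i)=\pm\,(dH_0+v_s\,d\sigma)(y_i)=0 .
\]
Since $X_s$ is transversal to $\cZ$, the vectors $X_s,y_1,y_2$ span a
three-dimensional subspace of the tangent space of $\cS$ on which $\varpi$
vanishes. This is impossible, since $\cS$ has dimension four and $\varpi$ is
nondegenerate on it by Lemma~\ref{lem:order}.

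\emph{The initial states.} The initial point of the extremal is obtained from
the right end point of its first arc by following that arc backward for some
time $\tau$. The initial state is thus the value at $(P_1,\tau)$ of an analytic
map from an open subset of the four-dimensional manifold $\cZ\times\R$ into
$\R^4$. Such a map sends null sets to null sets, and $\cG\times\R$ is null.
Taking the union over the countably many choices gives $\cN$.
\end{proof}

We can now prove our main result.

\begin{theorem}
\label{thm:main}
Assume {\rm(H1)--(H3)}. There exist a Lebesgue null set $\cN\subset\Omega$ and,
for each $\varepsilon>0$, a time $T_0$ with the following property. For every
initial state in $\Omega\setminus\cN$ with $Y(0)\ge\varepsilon$ and every
$t_f\ge T_0$, every optimal control of problem \eqref{eq:model},
\eqref{eq:constraint}, \eqref{eq:cost} chatters.
\end{theorem}

\begin{proof}
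Take $\cN$ from Lemma~\ref{lem:null}, and $T_0$ from Theorem~\ref{thm:singular}
with $\delta=1/2$. An extremal associated with an optimal control has a
singular arc. Its initial state is not in $\cN$, so it is not tame, and the
control chatters.
\end{proof}

\begin{corollary}
\label{cor:variation}
For the initial states and horizons of Theorem~\ref{thm:main}, the total
variation tends to infinity along every minimizing sequence of admissible
controls. Equivalently, any bound on the total variation of $u$ strictly
increases the infimum of $J$.
\end{corollary}

\begin{proof}
Otherwise, Helly's selection theorem gives a minimizing subsequence that
converges pointwise to a control of bounded variation. The trajectories
converge uniformly, so the limit is admissible and optimal. By
Theorem~\ref{thm:main}, it has arbitrarily many oscillations of size at least
$\min\{1,\vartheta\}$, a contradiction.
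\end{proof}

In particular, if a quadratic term $\delta\int_0^{t_f}u^2\,dt$ is added to
\eqref{eq:cost}, then the total variation of the optimal controls tends to
infinity as $\delta\downarrow0$.

\subsection{The Cape Verde parameters}

The control problem of \cite{ST} uses $\mu=1/69.54$, $\phi=1$, $\rho=0.1$,
$\alpha=0.33$, $\omega=0.09$ and $\theta=0.001$. It allows $2000$ enrollments
per year in a population of $10200$. Thus
\[
\alpha>\omega,\qquad \Gamma\simeq10.87,\qquad \frac m{1+m}\simeq0.0151,\qquad
\vartheta\simeq0.196 .
\]
Table~\ref{tab} lists the three transmission triples of \cite{ST}. The first is
used there in the control problem, and the other two come from the calibration
to Cape Verde. Assumptions (H1) and (H2) hold for all three. For $w_3=0$,
assumption (H3) holds whenever $0<w_2\le5.9$, and in particular for unit
weights.

\begin{table}[!htb]
\centering
\caption{Verification of (H1) and (H2). The values of $R_0$ are computed
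without AIDS-induced deaths.}
\label{tab}
\begin{tabular}{lcccc}
\hline\hline
$(\beta,\eta_C,\eta_A)$ & $\phi(1-\eta_C)$
& $(\eta_A-1)(\rho+\alpha/\eta_A)$ & $R_0$ & $\bar S$\\
\hline
$(0.582,\,0.04,\,1.35)$ & $0.960$ & $0.121$ & $6.61$ & $0.151$\\
$(0.695,\,0.04,\,1.35)$ & $0.960$ & $0.121$ & $7.89$ & $0.127$\\
$(0.752,\,0.015,\,1.3)$ & $0.985$ & $0.106$ & $7.32$ & $0.137$\\
\hline\hline
\end{tabular}
\end{table}

For the first triple, Theorem~\ref{thm:singular} shows that a long optimal
program enrolls about $10200\,\bar v\simeq133$ people per year during most of
its duration. This holds, in particular, from the initial state used in
\cite{ST}. Theorem~\ref{thm:main} gives chattering from almost every initial
state. We do not decide whether that particular state belongs to $\cN$. Our
proofs also give no numerical value for $T_0$, so we make no claim about the
horizon of $25$ years used in \cite{ST}.


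\section{Conclusion and future work}
\label{sec:conclusion}

We have studied the SICAE control problem with constant population and a cost
linear in enrollments and PrEP users. Under (H1)--(H3), optimal programs on
long horizons keep the susceptible fraction near $1/R_0$ most of the time,
along singular arcs of order two. For almost every initial state, they also
switch infinitely often between no enrollment and maximal enrollment. A search
among strategies with finitely many bang and singular arcs then cannot attain
the minimum. The coefficient responsible for this behavior is proportional to
$K$ in \eqref{eq:K}, which vanishes identically when $\eta_C=\eta_A=1$. The
mechanism therefore relies on the change of infectiousness between the stages
of HIV infection.

It would be useful to estimate $T_0$ and the loss caused by allowing only $n$
switches. We have not treated the unweighted cost $\int u\,dt$, which has a
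different switching function. The case of a variable total population, also
proposed in \cite{ST}, is left for future work.


\begin{thebibliography}{99}

\bibitem{Behncke}
H. Behncke, Optimal control of deterministic epidemics,
\emph{Optimal Control Appl. Methods} \textbf{21} (2000), 269--285.

\bibitem{BB}
S. P. Bhat and D. S. Bernstein, Geometric homogeneity with applications to
finite-time stability, \emph{Math. Control Signals Systems} \textbf{17} (2005),
101--127.

\bibitem{Caillau}
J.-B. Caillau, W. Djema, J.-L. Gouz\'e, S. Maslovskaya and J.-B. Pomet,
Turnpike property in optimal microbial metabolite production,
\emph{J. Optim. Theory Appl.} \textbf{194} (2022), 375--407.

\bibitem{Cesari}
L. Cesari, \emph{Optimization---Theory and Applications}, Springer, New York,
1983.

\bibitem{CdP}
F. Clarke and M. R. de Pinho, Optimal control problems with mixed constraints,
\emph{SIAM J. Control Optim.} \textbf{48} (2010), 4500--4524.

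\bibitem{DD}
K. R. Dahl and J. Djordjevi\'c, Stochastic optimal control of pre-exposure
prophylaxis for HIV infection, arXiv:2009.03594.

\bibitem{FKJB}
T. Faulwasser, M. Korda, C. N. Jones and D. Bonvin, On turnpike and
dissipativity properties of continuous-time optimal control problems,
\emph{Automatica} \textbf{81} (2017), 297--304.

\bibitem{Fuller}
A. T. Fuller, Study of an optimum non-linear control system,
\emph{J. Electronics Control} \textbf{15} (1963), 63--71.

\bibitem{Gromov}
D. Gromov, I. Bulla, E. O. Romero-Severson and O. S. Serea, Numerical optimal
control for HIV prevention with dynamic budget allocation, arXiv:1611.06728.

\bibitem{GL}
H. Guo and M. Y. Li, Global dynamics of a staged-progression model for HIV/AIDS
with amelioration, \emph{Nonlinear Anal. Real World Appl.} \textbf{12} (2011),
2529--2540.

\bibitem{KKM}
H. J. Kelley, R. E. Kopp and H. G. Moyer, Singular extremals, in
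\emph{Topics in Optimization}, Academic Press, New York, 1967, 63--101.

\bibitem{Kupka}
I. Kupka, The ubiquity of Fuller's phenomenon, in \emph{Nonlinear
Controllability and Optimal Control}, Dekker, New York, 1990, 313--350.

\bibitem{LS2009}
U. Ledzewicz and H. Sch\"attler, Singular controls and chattering arcs in
optimal control problems arising in biomedicine, \emph{Control Cybernet.}
\textbf{38} (2009), 1501--1523.

\bibitem{LS2011}
U. Ledzewicz and H. Sch\"attler, On optimal singular controls for a general
SIR-model with vaccination and treatment, \emph{Discrete Contin. Dyn. Syst.},
Supplement (2011), 981--990.

\bibitem{MdP}
H. Maurer and M. R. de Pinho, Optimal control of epidemiological SEIR models
with $L^1$-objectives and control-state constraints, \emph{Pac. J. Optim.}
\textbf{12} (2016), 415--436.

\bibitem{MP}
J. P. McDanell and W. F. Powers, Necessary conditions for joining optimal
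singular and nonsingular subarcs, \emph{SIAM J. Control} \textbf{9} (1971),
161--173.

\bibitem{MST}
L. Michel, C. J. Silva and D. F. M. Torres, Model-free based control of a
HIV/AIDS prevention model, arXiv:2111.03093.

\bibitem{MW}
R. Morton and K. H. Wickwire, On the optimal control of a deterministic
epidemic, \emph{Adv. Appl. Probab.} \textbf{6} (1974), 622--635.

\bibitem{PJK}
Y. Park, J. Jang and Y. Kim, Vaccination in minimum time with rates depending
on the state: a criterion for a single switch, arXiv:2610.23095.

\bibitem{RST}
D. Rocha, C. J. Silva and D. F. M. Torres, Stability and optimal control of a
delayed HIV model, arXiv:1609.07654.

\bibitem{ST}
C. J. Silva and D. F. M. Torres, Modeling and optimal control of HIV/AIDS
prevention through PrEP, \emph{Discrete Contin. Dyn. Syst. Ser. S} \textbf{11}
(2018), 119--141; arXiv:1703.06446.

\bibitem{ZB}
M. I. Zelikin and V. F. Borisov, \emph{Theory of Chattering Control},
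Birkh\"auser, Boston, 1994.

\end{thebibliography}

\end{document}
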